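\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\bal}{\operatorname{bal}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\hd}[1]{\medskip\noindent\underline{#1}\ }

\begin{document}
\title{Interlaced Polling and the Heavy-Traffic Workload\\ of a Wireless Ferry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A message ferry moves in the plane and stops to serve users over a wireless link that slows down with distance. Polling theory evaluates a given ferry route. We study the optimum over routes and dynamic policies. Messages arrive as a Poisson process and are rerouted a bounded number of times. All request positions are independent, with a common distribution made of a density $f$ and finitely many atoms. The transmission time grows quadratically near distance zero.

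As the load $\rho$ tends to one, the minimal workload is of order $(\int f^{3/5})^{5/2}(1-\rho)^{-3/2}$. We find the exact constant for policies whose paths have mean curvature $o((1-\rho)^{-1/2})$. It is attained by interlaced polling, which sweeps even and odd lanes alternately with overlapping ranges. With no restriction on curvature, the same policy is asymptotically within $2.5\%$ of optimal. When there are no atoms, every classical design, in which each location is served from one point of a cyclic route, is asymptotically at least $5\%$ worse, and for concentrated densities it is worse by an arbitrarily large factor. The main tool is a sharp inequality for waiting time plus squared distance, valid for arbitrary families of timed segments in the plane.
\end{abstract}

\section{Introduction}

In a polling system one server moves between the places where users wait, and does no useful work while it moves. These places may form a finite set, a continuum, or a mixture of the two. A user may also be rerouted to another place after service. In most of the theory the path of the server is part of the data.

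For a message ferry \cite{ZAZ} the path is what one wants to find. The ferry collects a message from a source by radio, carries it, and transmits it to a destination. A short path saves travel but leaves users far away, where the link is slow. A long path does the opposite. Kavitha and Altman \cite{KA} and Kavitha and Combes \cite{KC} developed continuous and mixed polling models to study this trade-off. They fix a closed route and assign each location to one point of it. We call this a {\it polling design}. In \cite{KC} the stationary workload of such a design with rerouting is computed, and is minimized numerically over a one-parameter family of rectangles.

This leaves open how small the workload can be made, what a good route looks like, and whether a polling design is the right kind of policy.

\medskip\noindent{\it Our contribution:}
We address these questions in heavy traffic, for a model that contains the ferry network of \cite{KC}. Let $\rho$ be the load when every transmission is made from distance zero.
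\begin{itemize}
\item The minimal workload over all policies is of order $(1-\rho)^{-3/2}$. We determine its constant to within $2.5\%$.
\item We determine the constant exactly when the mean curvature of the path is $o((1-\rho)^{-1/2})$. This condition says that the ferry turns on a scale larger than its typical transmission distance. It allows corners and crossings, and it holds for any vehicle with a fixed positive turning radius.
\item The policy achieving both results is {\it interlaced polling}. Parallel lanes are drawn, and the even and the odd lanes are swept alternately. Each pass serves the users within $0.6056\ldots$ lane spacings, so some locations are served from two lanes. Spacing and frequency are adapted to the local density.
\item For position distributions without atoms, no sequence of polling designs is asymptotically optimal, whatever the routes.
\end{itemize}
We do not know whether very tightly curved paths can recover part of the remaining $2.5\%$.

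The exact constant comes from a geometric problem. Give each pass of the ferry the part of space-time that it serves most cheaply. The best conceivable cell has a parabolic section, but such cells do not fill space-time. We show that the sections of actual cells are bounded by staircases, and that these have at most two steps on average even when passes cross at arbitrary angles. A weighted form of this count singles out the interlaced pattern.

\subsection*{Applications}
For the ferry based wireless LAN of \cite{KC} we obtain the lane spacing and the radio range in closed form. We also show that an instantaneous exchange with a base station between uplink and downlink leaves our asymptotic results unchanged.

\subsection*{Related Work}
Polling with rerouting was analyzed by Sidi, Levy and Fuhrmann \cite{SLF}. Heavy-traffic limits are known for such networks \cite{BMW} and for non-uniform polling on a circle \cite{EABR}. The route is fixed in these works.

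If the server must visit each user, the optimal delay is of order $(1-\rho)^{-2}$ (Bertsimas and van Ryzin \cite{BvR}). If it can serve at a constant rate within a fixed radius, the order is $(1-\rho)^{-1}$ (\c{C}elik and Modiano \cite{CM}). The closest result is that of Cachon, Cetin and Yu \cite{CCY}. They let the radius $r$ shrink and obtain the order $(1-\rho)^{-1}(1+\min\{1/r,1/(1-\rho)\})$. Their model has uniform positions, no rerouting, and service times independent of distance. Taking $r$ of order $\sqrt{1-\rho}$ in their formula suggests our exponent. Their bounds match up to constant factors, and at that precision polling designs are optimal when $r$ is at least of order $1-\rho$.

Among static problems, Mosconi and Tilli \cite{MT} found the asymptotics of the average distance to a long connected set. We use their type of argument in Appendix B. Covering routes are studied in \cite{ZCS,Fan}, where staggering the stops of adjacent rows is advantageous. Hurdle \cite{Hu} optimizes the spacing and the schedules of parallel transit lines in a continuum approximation. Our lower bound follows the plan of Fejes T\'oth's moment theorem \cite{FT}: bound each cell in terms of its number of sides, and then bound the average number of sides. Stair polygons have been used in this way for planar coverings \cite{SX,SW}. Here the cells lie in three-dimensional space-time, and the steps have to be weighted by their durations.

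Section \ref{s:model} gives the model and the main results, and Section \ref{s:appl} the application. Theorem \ref{t:main} is proved in Section \ref{s:proof}. Appendix A proves an elementary inequality, Appendix B treats polling designs, and Appendix C lists the notations.

\section{Ferry Systems with Rerouting}\label{s:model}

Messages arrive to an initially empty system as a Poisson process of rate $\lambda$. An arriving message creates a {\it request}. When its $j$-th request has been served, it creates another with probability $p_j>0$, independently of the past, and otherwise leaves. It always leaves after $N<\infty$ services. Put $\hat p_0=1$, $\hat p_j=p_1\cdots p_j$ and $\bar N=\sum_{j=0}^{N-1}\hat p_j$.

Requests are numbered in order of creation. Request $n$ waits at a point $X_n$ of a rectangle $\Delta$, and this point is revealed when the request is created. The $X_n$ are i.i.d.\ and independent of the arrivals and reroutings. Their distribution is the sum of finitely many atoms and a Riemann integrable density $f$ with $\int f>0$.

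The ferry moves in the plane at speed at most $\alpha$. It serves one request at a time, standing still and without interruption. A service from distance $r$ takes time $B(r)$, where $B$ is nondecreasing and
\begin{equation}\label{e:B}
B(r)=\eta\,\bigl(1+cr^2+o(r^2)\bigr)\quad\mbox{as } r\to0,\qquad \eta,c>0 .
\end{equation}
The load is $\rho=\lambda\bar N\eta$, and we write $\eps=1-\rho$. In the limit $\rho\uparrow1$ only $\lambda$ varies.

A {\it policy} chooses the motion and the services using the past and independent randomization. Let $Q(t)$ be the number of messages present. The workload of the policy is
\[
V=\eta\,E[\bar Q],\qquad \bar Q=\limsup_{t\to\infty}\frac1t\int_0^tQ(u)\,du .
\]
In a stationary ergodic regime the mean sojourn time of a message is $V/(\lambda\eta)$. The virtual workload of \cite{KC} is the sum of the service times of the waiting requests. It is always at least $\eta(Q-1)$, and under the policies that we construct it is at most $(1+o(1))\eta Q$. Our results therefore hold for it too.

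Suppose that the path is piecewise $C^2$. Let $L(t)$ be its length up to time $t$, and $\Theta(t)$ the total absolute angle through which it has turned, corners included. The policy has {\it mean curvature at most $\chi$} if $\Theta(t)\le\chi L(t)+o(t)$ almost surely. Let $V^*(\rho,\chi)$ be the infimum of $V$ over these policies, and $V^*(\rho)$ the infimum over all policies.

In a {\it polling design} the ferry goes in one direction round a closed route $\mathcal C$, parametrized by arc length. A measurable map $q:\Delta\to[0,|\mathcal C|)$ is fixed, and a request at $x$ may be served only at parameter $q(x)$. The service discipline and the curvature are unrestricted. Let $V^{poll}(\rho)$ be the infimum of $V$ over polling designs.

\hd{\bf Notations:} We write $|\cdot|$ for length, area or volume, and $d(x,S)$ for the distance from a point to a set. The following constants are used throughout:
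\[
s=\frac{3-\sqrt3}{6},\quad a=\frac{1+s}2,\quad b=\frac{1-s}2,\quad m=\frac{4-\sqrt3}{24},\quad
\mu=5m,\quad \Lambda=4sm,\quad \Lambda_0=\frac8{15}\mu^{5/2}.
\]
From $s^2=s-1/6$ one checks that
\begin{equation}\label{e:id}
a^3+b^3=3m,\qquad s\,(\tfrac12+b)=2m,\qquad a^2=\mu-\tfrac s2,\qquad b^2=\mu-\tfrac{3s}2 .
\end{equation}

\subsection{Main Result}
Define
\[
\Gamma(\rho)=\frac{\sqrt c}{\alpha}\left(\int_\Delta f^{3/5}\right)^{5/2}(1-\rho)^{-3/2},
\]
\[
K=\frac{3+\sqrt3}{2}\left(\frac{4-\sqrt3}{8}\right)^{3/2}=0.35713\ldots,\qquad K_0=\frac{9\sqrt{15}}{100}=0.34856\ldots
\]

\begin{thm}\label{t:main}
Let $\rho\uparrow1$.
\begin{enumerate}
\item[(i)] If $\chi=\chi(\rho)\to\infty$ and $\chi\sqrt{1-\rho}\to0$, then
\[
V^*(\rho,\chi)\sim K\,\Gamma(\rho),
\]
and this is attained by interlaced polling policies. If $f$ is constant on $\Delta$, the same holds for every fixed $\chi>\pi/l$, where $l$ is the longer side of $\Delta$. The lower bound requires only $\chi\sqrt{1-\rho}\to0$.
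\item[(ii)] With no restriction on the policy,
\[
K_0\le\liminf\frac{V^*(\rho)}{\Gamma(\rho)}\le\limsup\frac{V^*(\rho)}{\Gamma(\rho)}\le K<1.025\,K_0 .
\]
\end{enumerate}
\end{thm}
\pf See Section \ref{s:proof}. \epf

\begin{thm}\label{t:poll}
If the position distribution has no atoms, then
\[
\liminf_{\rho\uparrow1}\,(1-\rho)^{3/2}\,V^{poll}(\rho)\ \ge\ \frac38\,\frac{\sqrt c}{\alpha}\left(\int_\Delta f^{1/3}\right)^{3/2}.
\]
\end{thm}
\pf See Appendix B. \epf

\subsection{Special Cases}
1) No atoms: H\"older's inequality gives $(\int f^{3/5})^{5/2}\le(\int f^{1/3})^{3/2}$. Both sides equal $|\Delta|$ for uniform positions. Hence
\[
\liminf V^{poll}(\rho)/V^*(\rho)\ge 3/(8K)>1.05 .
\]

2) A hot spot: let $\Delta$ be the unit square. Spread mass $\theta$ uniformly on $\Delta$ and mass $1-\theta$ uniformly on a square of area $\theta$. Then $\int f^{3/5}=O(\theta^{2/5})$ and $\int f^{1/3}\ge\theta^{1/3}$. The heavy-traffic loss of every polling design is therefore at least a constant times $\theta^{-1/2}$.

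3) Mixed arrivals and rerouting: the locations of the atoms do not appear in $\Gamma$, and the rerouting probabilities enter only through $\rho$.

\section{Application: Ferry based Wireless LAN}\label{s:appl}

In the network of \cite{KC}, sources and destinations are independent and uniform on a rectangle with sides $2D_1\le 2D_2$. Each message needs an uplink and a downlink, and $B(r)=\eta(1+r^2)^{\beta/2}$ with path-loss exponent $\beta$. Thus $\rho=2\lambda\eta$ and $c=\beta/2$. For every fixed $\chi>\pi/(2D_2)$, Theorem \ref{t:main} gives
\[
V^*(\rho,\chi)\sim K\sqrt{\frac\beta2}\;\frac{4D_1D_2}{\alpha\,(1-\rho)^{3/2}} .
\]
The design can be read from Subsection \ref{s:upper}. The lanes are parallel to the longer side, with
\[
\mbox{spacing }\ \sqrt{\frac{\eps}{3mc}}\approx2.656\sqrt{\frac{1-\rho}\beta},\qquad
\mbox{radio range }\ a\sqrt{\frac{\eps}{3mc}}\approx1.609\sqrt{\frac{1-\rho}\beta}.
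\]
Neither depends on the speed of the ferry or on the size of the network. Asymptotically, two thirds of the spare capacity $1-\rho$ is spent on travel and one third on transmitting from a distance.

\subsection{Hybrid Architecture}
In the hybrid architecture of \cite{KC}, the ferry must contact a base station between the uplink and the downlink of a message. Suppose that this exchange takes no time once the ferry is at the station. The requirement only restricts the set of policies, so our lower bounds remain valid. The policy of Subsection \ref{s:upper} satisfies it if its base point is placed at the station. Hence Theorem \ref{t:main} holds for both architectures, with the same routes. This is a heavy-traffic counterpart of the numerical observation O.3 of \cite{KC}.

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

The proof has three steps.

\hd{Step 1) Moment inequality:} We prove a deterministic bound on waiting time plus squared distance in terms of the length travelled (Subsection \ref{s:moment}).

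\hd{Step 2) Lower bound:} We measure time by the number of requests created. This removes the effect of rerouting and lets us apply Step 1 to each sample path (Subsection \ref{s:lower}).

\hd{Step 3) Interlaced polling:} We construct the policy and bound its workload (Subsection \ref{s:upper}).

\medskip
Two standard facts are needed. First, the $r$-neighbourhood of a curve $S$ has area at most $2r|S|+\pi r^2$, where $|S|$ is its length. Integrating over $r^2$ gives
\begin{equation}\label{e:tube}
\int_{\mathbb R^2}\bigl(v^2-d(x,S)^2\bigr)^+dx\le\tfrac43v^3|S|+\tfrac\pi2v^4 .
\end{equation}
Second, Kingman's bound \cite{Ki} states that for i.i.d.\ variables $\xi_k$ with negative mean,
\begin{equation}\label{e:king}
E\Bigl[\sup_{n\ge0}\sum_{k=1}^n\xi_k\Bigr]\le\frac{\operatorname{Var}\xi_1}{2\,|E\xi_1|}.
\end{equation}

\subsection{Moment inequality}\label{s:moment}

A {\it timed segment} is a pair $(S,t)$, where $S$ is a closed segment of the plane, possibly a point, and $t\in\mathbb R$. For a finite family $(S_i,t_i)$ put
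\[
h(x,t)=\min_{i:\,t_i\ge t}\ \bigl\{t_i-t+d(x,S_i)^2\bigr\},\qquad\min\emptyset=\infty .
\]

\begin{thm}\label{t:moment}
For every $\gamma>0$ there are $H,C<\infty$ with the following property. For every rectangular box $D=R\times[t',t'']$ whose three sides are at least $C$, and every family of $J$ timed segments of total length $L$,
\begin{equation}\label{e:moment}
\int_D\min(h,H)\ \ge\ (\mu-\gamma)|D|-\Lambda L-CJ .
\end{equation}
If the $S_i$ are arbitrary rectifiable curves, (\ref{e:moment}) holds with $\Lambda_0$ in place of $\Lambda$.
\end{thm}

The constant $\Lambda$ is sharp. Take the lines $x_2=l$ at the times $ks$, for integers $k\equiv l\pmod 2$. Serve each $(x,t)$ by the next line within distance $a$. A fraction $2b$ of the locations is served at intervals $2s$, and the rest at intervals $s$. By (\ref{e:id}), the mean wait and the mean squared distance are
\begin{equation}\label{e:pattern}
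s(\tfrac12+b)=2m\qquad\mbox{and}\qquad 2\int_0^br^2dr+\int_b^ar^2dr=m .
\end{equation}
The length per unit volume is $1/(2s)$, and $3m=\mu-\Lambda/(2s)$.

The statement for curves follows by integrating (\ref{e:tube}) over $v^2\in[0,\mu]$, which gives
\[
\int(\mu-h)^+\le\Lambda_0L+\tfrac\pi6\mu^3J .
\]
The rest of this subsection proves the statement for segments.

\hd{Staircases:} Define
\[
\psi(u)=\tfrac23\bigl((\mu-u)^+\bigr)^{3/2},\qquad \omega=\tfrac12sb-\tfrac23b^3=0.000786\ldots,\qquad
\phi(\tau)=0.0018-\omega\min(\tau,\tfrac12).
\]
Thus $0.0014\le\phi\le0.0018$. A {\it staircase} is a sequence of consecutive intervals, called steps, which starts at $0$. Let the steps have durations $\tau_0,\dots,\tau_n>0$ and midpoints $\bar u_0,\dots,\bar u_n$. The {\it balance} of the staircase is
\[
\bal=\phi(\tau_0)-\sum_{k=1}^n\phi(\tau_k).
\]

\begin{lemma}\label{l:stair}
Every staircase satisfies $\ \sum_{k=0}^n\tau_k\psi(\bar u_k)+\bal\le\Lambda/2$.
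\end{lemma}
\pf See Appendix A. \epf

\hd{Reductions:} Choose $M_0$ with $4\Lambda/M_0^2\le\gamma/2$, and put $H=2M_0+M_0^2+1$. Take a grid of values of $(x_2,t)$ in $D$ that includes the boundary values and has both meshes between $M_0$ and $2M_0$. For each grid point add a timed segment that crosses $R$ in the $x_1$ direction. This does not increase $h$, and it makes $h\le H-1$ on $D$. The added length is at most $4|D|/M_0^2$, and the added endpoints lie on $\partial D$. From now on $h$ refers to the enlarged family, whose total length we call $L'$. It suffices to prove
\begin{equation}\label{e:goal}
\int_D(\mu-h)\le\Lambda L'+C'\bigl(J+|\partial D|\bigr),
\end{equation}
with $C'$ depending only on $H$.

The functions $g_i(x)=t_i+d(x,S_i)^2$ are $C^1$. We increase the $t_i$ by arbitrarily small amounts so that they are distinct, and so that any three of the $g_i$ coincide only on a countable set. The latter is possible by Sard's theorem, applied to the maps $(g_i-g_j,g_i-g_l)$ from $\mathbb R^2$ to $\mathbb R^2$. We still have $h<H$ on $D$, and the perturbation can be removed at the end by dominated convergence. Where $g_i=g_j$, the gradients have different norms $2d(x,S_i)\ne2d(x,S_j)$. So the minimizer in the definition of $h$ is unique almost everywhere. All the sets used below are semialgebraic, and hence measurable.

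\hd{Cells:} Let $y$ be a point of $S_i$ other than an endpoint, and let $\nu_i$ be a unit normal to $S_i$. For an {\it age} $u\ge0$ define
\[
I_y(u)=\bigl\{x\in y+\mathbb R\nu_i:\ g_i(x)\le g_j(x)\mbox{ for all $j$ with }t_j\ge t_i-u\bigr\}.
\]
On this set $h(x,t_i-u)=u+|x-y|^2$. The constraints can be written as $t_i+|x-y|^2\le t_j+|x-z|^2$ for all $z\in S_j$, and each of these is affine in $x$. Hence $I_y(u)$ is a closed interval. It contains $y$ when $u=0$, it decreases with $u$, and it changes only at the ages $t_i-t_j$.

Call $y\in S_i$ {\it regular} if the cylinder $\{|x-y|\le2\sqrt H,\ |t-t_i|\le H\}$ lies in $D$ and contains no endpoint of a timed segment. Let $y$ be regular. Since $h<H$ on $D$, we have $u+|x-y|^2<H$ on $I_y(u)$. In particular $I_y(u)$ is nonempty exactly on some interval $[0,U)$ with $U\le H$. Put
\[
\mathcal G(y)=\int_0^U\int_{I_y(u)}\bigl(\mu-u-|x-y|^2\bigr)\,dx\,du .
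\]
If $(x,t)\in D$ and the nearest point of its minimizing segment is not regular, then $(x,t)$ is within a bounded distance of $\partial D$ or of one of the $2J$ original endpoints. Since $\mu-h\le\mu$,
\begin{equation}\label{e:cells}
\int_D(\mu-h)\le\int_{\rm regular}\mathcal G(y)\,dy+C'\bigl(J+|\partial D|\bigr),
\end{equation}
where $dy$ is length on the disjoint union of the segments.

A {\it ray} is a pair $(y,\nu)$ with $\nu=\pm\nu_i$. The set of all rays has measure $2L'$. For regular $y$ write
\[
I_y(u)=\{y+r\nu_i:\ -e_-(u)\le r\le e_+(u)\}.
\]
Each of $e_\pm$ is a nonincreasing right-continuous step function on $[0,U)$. Its maximal intervals of constancy form the staircase of the ray $(y,\pm\nu_i)$, whose balance we denote by $\bal_\pm$.

\begin{lemma}\label{l:cell}
For every regular $y$, $\ \mathcal G(y)+\bal_++\bal_-\le\Lambda$.
\end{lemma}
\pf With $\Omega(e,u)=(\mu-u)e-e^3/3$ we have
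\[
\mathcal G(y)=\int_0^U\bigl[\Omega(e_+(u),u)+\Omega(e_-(u),u)\bigr]du .
\]
A step with value $e\ge0$, duration $\tau$ and midpoint $\bar u$ contributes $\tau\,\Omega(e,\bar u)\le\tau\psi(\bar u)$. If $e_+$ and $e_-$ stay nonnegative, Lemma \ref{l:stair} gives the result.

Otherwise, say that $e_+$ becomes negative at age $u_1>0$. Then $e_-$ is positive throughout, because it is nonincreasing and $e_++e_-\ge0$. Let $u_2$ be the infimum of the ages $u\in[u_1,U)$ with $u+e_+(u)^2\ge\mu$, and let $u_2=U$ if there are none. On $[u_1,u_2)$ we have $\Omega(e_+,u)\le0$. After $u_2$ the integrand in the definition of $\mathcal G$ is nonpositive, since $|x-y|\ge|e_+(u)|$ on $I_y(u)$. Therefore
\[
\mathcal G(y)\le\int_0^{u_1}\Omega(e_+,u)\,du+\int_0^{u_2}\Omega(e_-,u)\,du .
\]
Apply Lemma \ref{l:stair} to the two staircases truncated at $u_1$ and $u_2$ respectively. The first truncation deletes at least one step and shortens none, so it raises the balance by at least $0.0014$. The second may delete steps and shortens at most one, so it lowers the balance by at most $0.0004$. The sum of the original balances is thus at most the sum of the truncated ones, and the result follows. \epf

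The next lemma is the main geometric point. Each later step of a ray is the first step of another ray, and this correspondence does not decrease measure. For any ray put $\Phi=\phi(\tau_0)$ if the ray is regular, and $\Phi=\phi(0)$ otherwise.

\begin{lemma}\label{l:count}
$\displaystyle\int_{\rm regular\ rays}\ \sum_{k\ge1}\phi(\tau_k)\ \le\ \int_{\rm all\ rays}\Phi .$
\end{lemma}
\pf Consider a step with index $k\ge1$ of a regular ray based at $y\in S_i$. It starts at an age $t_i-t_j>0$, for a unique $j$. Let $x$ be the corresponding endpoint of $I_y$ during this step. The points just beyond $x$ satisfy the earlier constraints and violate the new one, so $g_i(x)=g_j(x)$. Let $z$ be the point of $S_j$ nearest to $x$. Then
\[
0<|x-z|^2=t_i-t_j+|x-y|^2<H .
\]
By regularity of $y$, the point $z$ is not an endpoint of $S_j$. Also $x\in I_z(0)$.

The affine function $x'\mapsto t_i+|x'-y|^2-t_j-|x'-z|^2$ is positive at $z$ and zero at $x$. It is therefore negative beyond $x$ on the half-line from $z$ through $x$. Hence $x$ is the endpoint of $I_z(0)$ on that half-line. The point $x$ leaves $I_y$ and $I_z$ at the same time, namely the largest $t_l<t_j$ with $g_l(x)<g_j(x)$. So $\tau_k$ is also the duration of the first step of the ray from $z$ towards $x$. In particular $\phi(\tau_k)$ is at most the value of $\Phi$ on that ray, which we write as $\Phi_j(x)$.

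Let $W_{ij}$ be the set of points $x$ obtained in this way from the pair $(i,j)$. Let $r_i(x),r_j(x)$ be the signed distances to the lines carrying $S_i,S_j$. Then $W_{ij}$ lies on the smooth curve
\[
r_j^2-r_i^2=t_i-t_j ,
\]
which has the nonzero normal vector $\mathbf n=r_j\nu_j-r_i\nu_i$. The orthogonal projections of this curve on the two lines have Jacobians $\Jac_i=|\nu_i\cdot\mathbf n|/|\mathbf n|$ and $\Jac_j=|\nu_j\cdot\mathbf n|/|\mathbf n|$. Now
\[
(\nu_j\cdot\mathbf n)^2-(\nu_i\cdot\mathbf n)^2=(r_j^2-r_i^2)\bigl(1-(\nu_i\cdot\nu_j)^2\bigr)\ge0 ,
\]
so $\Jac_i\le\Jac_j$ whatever the angle between the segments.

A point of $W_{ij}$ can arise from both rays at $y$ only if $g_j-g_i$ has a local maximum there along the normal line. In that case $\Jac_i=0$. The area formula now gives
\[
\int_{\rm regular\ rays}\sum_{k\ge1}\phi(\tau_k)\le\sum_{i,j}\int_{W_{ij}}\Phi_j\Jac_i\le\sum_j\sum_i\int_{W_{ij}}\Phi_j\Jac_j\le\int_{\rm all\ rays}\Phi .
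\]
For the last inequality fix $j$. A ray of $S_j$ determines $x$, as its endpoint at age $0$. Moreover, the sets $W_{ij}$ for different $i$ share only countably many points. So almost every ray of $S_j$ is counted at most once. \epf

Lemmas \ref{l:cell} and \ref{l:count}, together with $\phi(0)<\Lambda/2$, yield
\[
\int_{\rm regular}\mathcal G\le\int_{\rm regular\ rays}\Bigl(\frac\Lambda2-\Phi\Bigr)+\int_{\rm all\ rays}\Phi\le\Lambda L'.
\]
With (\ref{e:cells}) this proves (\ref{e:goal}), and hence Theorem \ref{t:moment}. \epf

\subsection{Lower bound}\label{s:lower}

\hd{Change of clock:} Fix a policy and a sample path with $\bar Q<\infty$. Null sets are discarded without comment. Departures are at least $\eta$ apart, so a value $Q(t)$ contributes an amount of order $Q(t)^2$ to the integral of $Q$ over the next $\eta Q(t)/2$ time units. Since $Q(t)=O(t)$ and $\bar Q<\infty$, it follows that $Q(t)=o(t)$. By the law of large numbers, the numbers of requests created and served by time $t$ are then both $\lambda\bar Nt+o(t)$.

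Suppose that the $k$-th service is given to request $\sigma(k)$, from distance $r_k$. Let $A_k$ be the number of requests created up to its start, and put $d_k=A_k-\sigma(k)\ge0$. Then $A_n=n+o(n)$, so the first $n$ services include all but $o(n)$ of the first $n$ requests. The $n$-th service ends at time $n\eta/\rho+o(n)$. Let $L_n$ and $\Theta_n$ be the length and the turning up to that time.

The $k$-th service lasts at least $\eta$, and $Q>A_k-k$ throughout it. Also $\sum_{k\le n}\sigma(k)\ge\sum_{k\le n}k$. Hence
\begin{equation}\label{e:clock}
\bar Q\ \ge\ \rho\limsup_n\frac1n\sum_{k\le n}(A_k-k)\ \ge\ \rho\limsup_n\frac1n\sum_{k\le n}d_k .
\end{equation}
Adding up service and travel times gives
\begin{equation}\label{e:budget}
\limsup_n\frac1n\Bigl[\sum_{k\le n}\Bigl(\frac{B(r_k)}\eta-1\Bigr)+\frac{L_n}{\alpha\eta}\Bigr]\le\frac\eps\rho .
\end{equation}

\hd{Scales:} Put $F=\int f^{3/5}$ and
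\begin{equation}\label{e:scales}
w=\sqrt{\frac{\eps}{3mcF}},\qquad T=\frac1{\Lambda\alpha\eta c\,w^3}.
\end{equation}
Then
\begin{equation}\label{e:K}
2mF\eta T=\frac{2m(3m)^{3/2}}{\Lambda}\,\Gamma(\rho)=K\,\Gamma(\rho).
\end{equation}
Below, $o(1)$ refers to $\eps\to0$ and is deterministic and uniform over the policies considered, while $o(n)$ refers to $n\to\infty$ at fixed $\eps$. Divide (\ref{e:budget}) by $cw^2$, and use (\ref{e:B}) and the monotonicity of $B$. For each fixed $H'$,
\begin{equation}\label{e:budget2}
\limsup_n\frac1n\Bigl[\sum_{k\le n}\min\Bigl(\frac{r_k^2}{w^2},H'\Bigr)+\Lambda wTL_n\Bigr]\le3mF+o(1).
\end{equation}

Fix a small $\gamma>0$, and take $H,C$ from Theorem \ref{t:moment}. Choose finitely many disjoint closed rectangles $R_i\subset\Delta$ and numbers $f_i>0$ such that $f\ge f_i$ on $R_i$ and $\sum f_i^{3/5}|R_i|\ge F-\gamma$. Set
\[
w_i=wf_i^{-1/5},\qquad T_i=Tf_i^{-2/5}.
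\]
Finally fix $\delta\in(0,1)$. The constants in $O(\delta)$ may depend on the choices made before $\delta$.

\hd{From the path to segments:} Assume that the mean curvature is at most $\chi$, where $\chi w\to0$. Cut the trajectory up to the $n$-th service into pieces. A piece ends when its length reaches $w/\delta$, when its turning would exceed $\delta^2$, or just before a service at which $\lfloor A_k/(\delta T)\rfloor$ increases. A corner at a cut belongs to neither piece. The number of pieces satisfies
\[
J_n\le1+\frac{\delta L_n}w+\frac{\Theta_n}{\delta^2}+\frac{A_n}{\delta T}.
\]
By (\ref{e:budget2}), $\limsup_n wTL_n/n$ is bounded. Therefore
\begin{equation}\label{e:J}
\limsup_n\ w^2TJ_n/n\le O(\delta)+o(1).
\end{equation}
Each piece lies within $\delta w$ of the segment that has the same initial point, initial direction and length. Give this segment, as its time, the largest $A_k$ among the services of the piece. Discard pieces with no service. For the resulting family $(S_l,t_l)$ define
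\[
h_i(x,t)=\min\Bigl(H,\ \min_{l:\,t_l\ge t}\Bigl\{\frac{t_l-t}{T_i}+\frac{d(x,S_l)^2}{w_i^2}\Bigr\}\Bigr),\qquad x\in R_i .
\]
Only segments within $w_i\sqrt H$ of $R_i$ affect $h_i$. For small $\eps$, no segment does so for two different $i$. Apply Theorem \ref{t:moment} to these segments in each box $R_i\times[0,n]$, with units $w_i$ in space and $T_i$ in time. Since $f_i^{3/5}w_iT_i=wT$, summing over $i$ and using (\ref{e:J}) gives
\begin{equation}\label{e:int}
\sum_if_i^{3/5}\int_{R_i\times[0,n]}h_i\ \ge\ n\bigl[(\mu-\gamma)(F-\gamma)-O(\delta)-o(1)\bigr]-\Lambda wTL_n-o(n).
\end{equation}

\hd{From the integral to the requests:} Divide $R_i\times(0,\infty)$ into congruent small boxes, with spatial sides between $\delta w/2$ and $\delta w$ and with duration $\lfloor\delta T\rfloor$. Suppose that $(X_{\sigma(k)},\sigma(k))$ lies in one of them, with $k\le n$. Let $(x,t)$ lie in the box that precedes it in time. The segment associated with service $k$ has its time in $[t,t+d_k+3\delta T]$, and is within distance $r_k+3\delta w$ of $x$. Thus
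\begin{equation}\label{e:point}
h_i(x,t)\le\frac{d_k}{T_i}+\min\Bigl(\frac{r_k^2}{w_i^2},H\Bigr)+O(\delta).
\end{equation}

Let $v$ be the volume of a small box. It is of order $\delta^3\eps^{-1/2}$, which tends to infinity. The number of points $(X_j,j)$ in the box is binomial with mean at least $f_iv$. Its expected shortfall below $f_iv$ is at most $\sqrt{f_iv}$. By the law of large numbers over successive time layers, the total shortfall up to time $n$ is at most $n\,o(1)+o(n)$. This is a property of the sequence $(X_j)$ alone, and does not involve the policy. Removing the requests that are not among the first $n$ served adds $o(n)$ to the shortfall. Since $0\le h_i\le H$, averaging (\ref{e:point}) over the preceding box and summing gives
\[
\sum_{k\le n:\,X_{\sigma(k)}\in R_i}\Bigl[\frac{d_k}{T_i}+\min\Bigl(\frac{r_k^2}{w_i^2},H\Bigr)\Bigr]\ge f_i\int_{R_i\times[0,n]}h_i-n\bigl[O(\delta)+o(1)\bigr]-o(n).
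\]
Multiply by $f_i^{-2/5}$, sum over $i$ and insert (\ref{e:int}). Then subtract (\ref{e:budget2}) with $H'=H\max_if_i^{-2/5}$. We obtain
\[
\liminf_n\frac1{nT}\sum_{k\le n}d_k\ge(\mu-\gamma)(F-\gamma)-3mF-O(\delta)-o(1).
\]
Let $\eps$, then $\delta$, then $\gamma$ tend to zero. The right side tends to $2mF$. By (\ref{e:clock}) and (\ref{e:K}), this proves the lower bound in (i).

For (ii), make no cuts for turning and use the pieces themselves in place of segments. Replace $\Lambda$ by $\Lambda_0$ throughout, including in (\ref{e:scales}). The same argument gives the constant $2m(3m)^{3/2}/\Lambda_0=K_0$.

\subsection{Interlaced polling}\label{s:upper}

Divide $\Delta$ into a grid of congruent rectangles $R_i$. Now let $f_i$ be the mean of $f$ on $R_i$, and omit the rectangles with $f_i=0$. Put $F'=\sum f_i^{3/5}|R_i|$. Define $w$ and $T$ by (\ref{e:scales}) with $F'$ in place of $F$, and let $w_i=wf_i^{-1/5}$. Fix a large $M$, and let $n_i$ be the least integer strictly greater than $sMf_i^{-2/5}$. Cut $R_i$ into $n_i$ horizontal strips of equal $f$-mass. The {\it lanes} of $R_i$ are the horizontal segments spanning its width at the heights $lw_i$, $l\in\mathbb Z$.

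A request of a message that has already had $j$ services first joins a buffer $j$, for $0\le j<N$. For a constant $\zeta\in(0,1]$ chosen below, put
\[
G_j=\Bigl\lceil\hat p_j(1+\zeta\eps)^j\,\frac{T}{M\bar N}\Bigr\rceil,\qquad G=\sum_jG_j\sim\frac TM .
\]

\hd{The policy:} The ferry works in rounds that start and end at a fixed base point. Round $k$ is as follows.
\begin{enumerate}
\item For each $j$, admit the $G_j$ oldest requests of buffer $j$. If there are too few, complete the batch with dummy requests at independent positions drawn from the position distribution. Admitted requests, real or dummy, are called {\it tokens}.
\item For each $i$, go to strip $k\bmod n_i$ of $R_i$. Travel back and forth along the lanes with $l\equiv\lfloor k/n_i\rfloor\pmod2$ that are within $aw_i$ of the strip. Serve each token of the strip that is within $aw_i$ of one of these lanes, from the nearest point of that lane. Tokens at atoms are left for the next item.
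\item Visit the atoms, serve the tokens there, and return to the base point.
\end{enumerate}
The ferry serves a dummy by waiting for the corresponding time. We start with the dummy tokens that would be present had the policy been running forever.

Give each token of buffer $j-1$ an independent mark with probability $p_j$, and reroute a real token exactly when it is marked. Admission does not look at positions. So the batches of tokens are i.i.d., and the motion of the ferry is independent of the Poisson arrivals. Let $n^*$ be a common multiple of the $2n_i$. Since $a>1/2$, every token is served within $n^*$ rounds. Round $k$ is therefore a function of the last $n^*$ batches, and this function is periodic in $k$ with period $n^*$. We write $\bar E$ for the expectation averaged over a period.

\hd{First moments:} Let $\eps\to0$ with the grid, $M$ and $\zeta$ fixed. Under the density $f$ restricted to any strip, $x_2/w_i$ modulo $2$ converges in law to the uniform distribution. In the limit, a fraction $b$ of the strip is served only from even lanes, a fraction $b$ only from odd lanes, and a fraction $a-b$ from both.

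A visit to a strip collects $2n_i$ batches from the part served only by the current parity, and $n_i$ batches from the overlap. Since $2b+(a-b)=1$, in {\it every} round the mean number of tokens of buffer $j$ served is $G_j+o(T)$. Let $\theta_k$ be the duration of round $k$. It is a deterministic travel time of order $1/w$ plus a sum of $O(T)$ independent bounded terms. Hence $\theta_k=O(T)$ surely, $\operatorname{Var}\theta_k=O(T)$, and $\theta_k/(\eta G)\to1$ in probability.

Let $Z_k\le n^*G$ be the number of tokens present just after admission in round $k$. As in (\ref{e:pattern}), a token in $R_i$ that is not at an atom is present for $n_i(\frac12+b)+\frac12+o(1)$ rounds on average. Its mean squared service distance is $(m+o(1))w_i^2$. Tokens at atoms are present for one round. Consequently
\begin{equation}\label{e:Z}
\bar E[Z_k]=T\bigl(2mF'+O(1/M)+o(1)\bigr),
\end{equation}
with an absolute constant in $O(1/M)$. The mean service time of a token is
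\[
\eta\bigl(1+cmw^2F'+o(\eps)\bigr)=\eta\bigl(1+\eps/3+o(\eps)\bigr).
\]
The mean length of a round is $(1+o(1))\sum_i|R_i|/(2w_in_i)$. Because $n_i>sMf_i^{-2/5}$, this is smaller by a fixed factor than
\[
\frac{F'}{2swM}\sim\frac23\,\eps\,\alpha\eta G .
\]
So there is $\kappa\in(0,1)$, independent of $\zeta$, such that $\bar E[\theta_k]\le\eta G(1+(1-\kappa)\eps)$ for small $\eps$. We choose $\zeta=\kappa/(2N)$.

\hd{The buffers:} Let $\xi_k^0$ be the number of external arrivals in round $k$. For $j\ge1$ let $\xi_k^j$ be the number of marked tokens of buffer $j-1$ served in round $k$. These quantities bound the inputs to the buffers. We have
\[
\bar E[\xi_k^0]=\lambda\bar E[\theta_k]\le(1-\kappa\eps)\,G/\bar N,\qquad \bar E[\xi^j_k]=p_jG_{j-1}\quad(j\ge1).
\]
By the choice of the $G_j$ and of $\zeta$, each slack $G_j-\bar E[\xi^j_k]$ is at least a positive constant times $\eps T$. The rounding errors are negligible because $\eps T\to\infty$. Moreover $E[\xi_k^j]=G_j+o(T)$ and $\operatorname{Var}\xi_k^j=O(T)$ for every $k$.

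Extend these sequences to all $k\in\mathbb Z$. By Lindley's recursion, the content of buffer $j$ just after admission in round $k$ is at most
\[
Y_k^j=\sup_{n\ge0}\sum_{l=k-n}^{k-1}(\xi_l^j-G_j).
\]
Subtract from each summand the number $E[\xi_l^j]-\bar E[\xi_l^j]$. These numbers are periodic with mean zero, so their partial sums are $o(T)$. Split what remains into the $n^*$ residue classes of $l$. Within a class the terms are i.i.d., with variance $O(T)$ and mean equal to minus the slack. By (\ref{e:king}),
\[
E[Y_k^j]=O(1/\eps)+o(T)=o(T).
\]

\subsection{Final Step}
During round $k$ we have $Q\le Z_k+\sum_jY_k^j+\xi_k^0$. The ergodic theorem gives, almost surely,
\[
\bar Q\le\frac{\bar E\bigl[\theta_k\bigl(Z_k+\sum_jY_k^j+\xi_k^0\bigr)\bigr]}{\bar E[\theta_k]}=\bar E[Z_k]+\lambda\eta G+o(T).
\]
Here we used the bounds on $\theta_k$ and the identity $E[\theta_k\xi_k^0]=\lambda E[\theta_k^2]$. By (\ref{e:Z}),
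\[
V\le\eta T\bigl(2mF'+O(1/M)+o(1)\bigr).
\]

In each round the path turns by $\pi$ per lane plus a bounded amount, and the number of lanes tends to infinity. The mean curvature is therefore at most $\pi/l'+o(1)$, where $l'$ is the width of the $R_i$. If $\chi(\rho)\to\infty$, the policy is eventually admissible for each fixed grid. Let $M\to\infty$ and refine the grid, so that $F'\to F$. By (\ref{e:K}) we get $\limsup V^*(\rho,\chi)/\Gamma(\rho)\le K$, and a diagonal choice of the parameters attains this bound. If $f$ is constant we take the single rectangle $\Delta$, with lanes parallel to its longer side, and any fixed $\chi>\pi/l$ suffices.

The same policies give the upper bound in (ii). Theorem \ref{t:main} is proved. \epf

\section{Conclusion}
With a transmission time that is quadratic near distance zero, the minimal workload of a ferry grows as $(1-\rho)^{-3/2}$. Among paths of mean curvature $o((1-\rho)^{-1/2})$, it is attained to first order by interlaced lanes, with spacing proportional to $f^{-1/5}$ and visit frequency proportional to $f^{2/5}$. The route is periodic and does not react to the queues. It improves on polling designs because it visits dense regions more often and serves some locations from two lanes.

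Two questions remain open. The first is whether Theorem \ref{t:moment} holds with the constant $\Lambda$ for arbitrary curves, which would remove the curvature condition. The second is what happens when successive requests of a message have different position distributions. Our change of clock does not cover that case.

\section*{Appendix A}
\noindent{\bf Proof of Lemma \ref{l:stair}:}
We use the values $a=0.605662\ldots$, $b=0.394337\ldots$ and $\mu=0.472489\ldots$, and the bounds
\[
\frac\Lambda2>0.03993,\qquad\int_0^\infty\psi=\frac4{15}\mu^{5/2}<0.04093,\qquad
\max_\tau\tau\psi(\tau/2)=\frac8{15}\Bigl(\frac35\Bigr)^{3/2}\mu^{5/2}<0.0381 .
\]
Let $\Sigma$ be the left side in the lemma. As $\psi$ is convex, $\tau_k\psi(\bar u_k)$ is at most the integral of $\psi$ over step $k$.

If $n=0$, then $\Sigma<0.0381+0.0018$. If $n\ge2$, then $\Sigma<0.04093+0.0018-0.0028$. Both bounds are below $\Lambda/2$.

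Let $n=1$, so that $\bal\le0.0004$. If $\bar u_1\ge\mu$, then $\Sigma<0.0381+0.0004$. If $\tau_0+\tau_1\le\mu-1/8$, then $\Sigma<0.04093-0.0014+0.0004$, because $\int_{\mu-1/8}^\mu\psi=\frac4{15}8^{-5/2}>0.0014$. Again both bounds suffice.

In the remaining case put $x=\sqrt{\mu-\bar u_0}$ and $y=\sqrt{\mu-\bar u_1}$. We have $\tau_0<\mu<1/2$ and $\bar u_1>\mu/2-1/16$. Hence $x>0.486$, $0<y<0.55$ and $\bal\le\omega(\tau_1-\tau_0)$. Thus
\begin{align*}
\Sigma\le\Psi&:=\tau_0\psi(\tau_0/2)+\tau_1\psi(\tau_0+\tau_1/2)+\omega(\tau_1-\tau_0)\\
&=\tfrac43(\mu-x^2)x^3+\tfrac43(2x^2-y^2-\mu)y^3+\omega(6x^2-2y^2-4\mu).
\end{align*}
At $\tau_0=\tau_1=s$, the identities (\ref{e:id}) give $(x,y)=(a,b)$ and $\Psi=\Lambda/2$. The partial derivatives in $\tau_0$ and $\tau_1$ at this point are
\[
\tfrac23a^3-\tfrac12sa-sb-\omega\qquad\mbox{and}\qquad\tfrac23b^3-\tfrac12sb+\omega .
\]
The second vanishes by the definition of $\omega$, and their sum vanishes by (\ref{e:id}).

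Put $X=x^2-a^2$ and $Y=y^3-b^3$. Then $\frac34(\Lambda/2-\Psi)+2XY$ is the sum of a quintic in $x$ with a double zero at $a$ and a quintic in $y$ with a double zero at $b$. Comparing the coefficients of degrees $5,4,3,1$ gives
\begin{equation}\label{e:sos}
\tfrac34\bigl(\Lambda/2-\Psi\bigr)=P_1X^2+P_2Y^2-2XY,
\end{equation}
where
\[
P_1=\frac{x^3+2ax^2+(3a^2-\mu)(x+a/2)}{(x+a)^2},\qquad
P_2=\frac{y^3+2by^2+(3b^2-2a^2+\mu)(y+b/2)}{(y^2+by+b^2)^2}.
\]
We claim the four bounds in the table below. The third column is a lower bound for the numerator minus the claimed constant times the denominator.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
Bound & Range & Polynomial\\ \hline
$P_1\ge3/4$ & $x\ge0.486$ & $x^3+0.461x^2-0.281x-0.085$\\
$P_1\ge5/6$ & $x\ge0.6$ & $x^3+0.377x^2-0.382x-0.116$\\
$P_2\ge4/3$ & $0\le y\le0.4$ & $0.008+0.041y+0.166y^2-0.052y^3-1.334y^4$\\
$P_2\ge6/5$ & $0\le y\le0.55$ & $0.011+0.058y+0.228y^2+0.053y^3-1.2y^4$\\ \hline
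\end{tabular}
\end{center}
Each polynomial has one sign change, and hence one positive root. Their values at $0.486$, $0.6$, $0.4$ and $0.55$ respectively all exceed $0.002$. So each is positive on its range.

If $XY\le0$, the right side of (\ref{e:sos}) is nonnegative. If $X,Y<0$, the first and third bounds give $P_1P_2\ge1$. If $X,Y>0$, the second and fourth do. In all cases $\Psi\le\Lambda/2$. \epf

\section*{Appendix B}
\noindent{\bf Proof of Theorem \ref{t:poll}:}
Take any sequence of polling designs with finite workload and $\eps\to0$. Let $r(x)$ be the distance from $x$ to its service point. Put $e=E[B(r(X_1))]/\eta-1$ and $\ell=\limsup L_n/n$. By (\ref{e:budget}) and the law of large numbers, $e+\ell/(\alpha\eta)\le\eps/\rho$. Hence
\begin{equation}\label{e:amgm}
\ell\sqrt e\le\frac{2\alpha\eta}{3\sqrt3}\Bigl(\frac\eps\rho\Bigr)^{3/2}.
\end{equation}
Also $e\to0$, so $r(X_1)\to0$ in probability. As $X_1$ has a density, $|\mathcal C|\to\infty$ and the largest atom of $q(X_1)$ tends to zero.

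\hd{Service distances:} This part is the average-distance bound, in the manner of \cite{MT}. Put $F_1=\int f^{1/3}$ and $v=F_1/(2|\mathcal C|)$. Take finitely many disjoint closed rectangles $R_i$ with $f\ge f_i>0$ on $R_i$, and let $v_i=vf_i^{-1/3}$. Cut $\mathcal C$ into pieces of length between $\sqrt v$ and $2\sqrt v$. Eventually each piece is within $v_i$ of $R_i$ for at most one $i$. By (\ref{e:tube}),
\[
\sum_if_i\int_{R_i}\min(r(x)^2,v_i^2)\,dx\ge v^2\sum_if_i^{1/3}|R_i|-\bigl(\tfrac43+o(1)\bigr)v^3|\mathcal C| .
\]
The sum on the right can be made arbitrarily close to $F_1$. Therefore
\begin{equation}\label{e:dist}
e\ge(1-o(1))\,\frac{cF_1^3}{12|\mathcal C|^2}.
\end{equation}

\hd{Waiting:} Fix $\delta\in(0,1/5)$. For small $\eps$, the route can be cut into at most $3/\delta$ arcs whose probabilities $\pi_j$ under $q(X_1)$ are at most $\delta$. When request $i$ is created, let $u_j(i)$ be the number of earlier requests created during the current absence of the ferry from arc $j$. Put $u_j(i)=0$ if the ferry is in that arc. Those of these requests that are assigned to arc $j$ are still waiting. Their number is at least $(\pi_j-\delta^2)^+u_j(i)-U_j(i)$, where
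\[
U_j(i)=\sup_{u\ge0}\Bigl[(\pi_j-\delta^2)u-\#\{i':\ i-u\le i'<i,\ q(X_{i'})\in\mbox{arc }j\}\Bigr],
\]
$u$ ranges over the integers, and $(X_i)$ is extended to all integer indices. By (\ref{e:king}) and the ergodic theorem, the long-run average of $U_j(i)$ is at most $\pi_j/(2\delta^2)$.

Let $n\beta_j$ be the number of the first $n$ requests that are created while the ferry is in arc $j$, so that $\sum_j\beta_j=1$. The others fall into at most $L_n/|\mathcal C|+2$ absences. By the Cauchy--Schwarz inequality,
\[
\sum_{i\le n}u_j(i)\ge\frac{n^2(1-\beta_j)^2}{2(L_n/|\mathcal C|+2)}-\frac n2 .
\]
Moreover $\sum_j(\pi_j-\delta^2)^+(1-\beta_j)^2\ge1-5\delta$. Request $i$ finds exactly $\#\{k<i:A_k\ge i\}$ requests waiting, and the sum of these numbers over $i\le n$ is at most $\sum_{k\le n}(A_k-k)$. So (\ref{e:clock}) gives
\[
\frac{\bar Q}\rho\ge(1-5\delta)\frac{|\mathcal C|}{2\ell}-\frac1{\delta^2}.
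\]
By (\ref{e:amgm}) and (\ref{e:dist}),
\[
\frac{\eta|\mathcal C|}{2\ell}\ge(1-o(1))\,\frac38\,\frac{\sqrt c}\alpha\,F_1^{3/2}\,\eps^{-3/2}.
\]
Letting $\eps\to0$ and then $\delta\to0$ completes the proof. \epf

\section*{Appendix C: Notations index}
\begin{center}
\begin{tabular}{|ll|}\hline
$\Delta$, $f$ & network area, density part of the position distribution\\
$\alpha$; $B$, $\eta$, $c$ & ferry speed; service time and its expansion (\ref{e:B})\\
$N$, $\bar N$ & maximal and mean number of services of a message\\
$\rho$, $\eps$, $\chi$ & load, spare capacity, bound on the mean curvature\\
$V^*$, $V^{poll}$ & minimal workload over policies, over polling designs\\
$s$, $a$, $m$ & pass interval, range and mean squared distance of the unit pattern\\
$\mu$, $\Lambda$, $\Lambda_0$ & constants of the moment inequality\\
$w$, $T$ & scales of distance and of number of requests\\
$A_k$, $\sigma(k)$, $r_k$ & requests created, request served and distance at service $k$\\ \hline
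\end{tabular}
\end{center}

\end{document}
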